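# Width and exact interpolation under the $\mathcal R$-norm inductive bias

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how wide a two-layer ReLU network must be to interpolate the $d$-variable parity function with small $\mathcal R$-norm. Ardeshir, Hsu, and Sanford showed that ridge functions need $\mathcal R$-norm $\Theta(d^{3/2})$, whereas an average of exponentially many ridge functions attains the optimum $\Theta(d)$. We prove that almost all of this advantage disappears in narrower networks: every interpolant of width $\exp(d^{o(1)})$, with arbitrary real weights, has $\mathcal R$-norm at least $d^{3/2-o(1)}$. A complementary construction shows that this range of widths cannot be enlarged. The lower bound also holds for sufficiently accurate approximations, so near-optimal $\mathcal R$-norm and error $\epsilon$ cannot be achieved with width polynomial in $d$ and $\log(1/\epsilon)$.

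## 1 Introduction

The $\mathcal R$-norm (Savarese et al., 2019; Ongie et al., 2020) describes the functions that weight decay favors in a two-layer network of unlimited width. A trained network has limited width, so it matters how many neurons are needed before that description applies.

We study this question for the parity function $\chi(x)=x_1\cdots x_d$, through the width-constrained variational problem

$$
R_d(m,\epsilon):=\inf\big\{\|g\|_{\mathcal R}:\ g\text{ has width at most }m,\ \ |g(x)-\chi(x)|\le\epsilon\ \ \forall x\in\{\pm1\}^d\big\}.
$$

Our starting point is the work of Ardeshir, Hsu, and Sanford (2023), henceforth AHS. They proved that the best ridge interpolant of parity has $\mathcal R$-norm $\Theta(d^{3/2})$, and that the best interpolant overall has $\mathcal R$-norm $\Theta(d)$. The first value is attained with $O(d)$ neurons. For the second, they average ridge functions over all $2^d$ sign vectors. Sampling from this average gives them error $\epsilon$ with width $\tilde O(d^{3/2}/\epsilon^2)$ and $\mathcal R$-norm $O(d\log(1/\epsilon))$. Their results leave open whether polynomially many well-chosen neurons can fit parity exactly at a comparable cost.

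**Key message.** They cannot. Among interpolants of polynomial width, ridge functions are optimal up to a factor $d^{o(1)}$. Parity can be interpolated with linear width or with linear $\mathcal R$-norm, but the latter forces width $\exp(d^{\Omega(1)})$.

### 1.1 Our contributions

**Informal Theorem 1** (Ridge interpolants are nearly optimal below stretched-exponential width). *Let $m=m(d)\ge d$.*

- *$R_d(m,0)=d^{3/2-o(1)}$ if and only if $m=\exp(d^{o(1)})$.*
- *The least width of a parity interpolant with $\mathcal R$-norm $O(d)$ lies between $\exp(d^{\Omega(1)})$ and $\exp(O(\sqrt d\log d))$.*

Section 3.1 states the lower bound, and Section 4 proves it. Section 3.2 gives the construction, which improves on the $2^d$ directions used by AHS.

**Informal Theorem 2** (High accuracy also requires large width). *Fix $\delta>0$. A network of polynomial width and $\mathcal R$-norm at most $d^{3/2-\delta}$ has uniform error at least $\exp(-\operatorname{polylog}d)$ on the parity dataset.*

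Thus the polynomial dependence on $1/\epsilon$ in the width bound of AHS cannot be made polylogarithmic. This result also appears in Section 3.1. Section 5 sharpens the lower bound for weights of bounded precision and extends it to other periodic targets.

### 1.2 Related work

**Finite-width solutions.** On $n$ data points, the minimum $\mathcal R$-norm is attained with at most $n$ neurons (Parhi and Nowak, 2021). For parity this guarantees only width $2^d$. Sampling neurons gives narrow approximations without increasing the norm (Barron, 1993). For well-dispersed data, Bubeck et al. (2020) obtain approximate memorization with width and total weight both nearly optimal. Our results rule out such simultaneous optimality for exact interpolation of parity.

**Lower bounds on width and norm.** Parkinson et al. (2024) prove norm lower bounds that hold at every width. For parity, such bounds cannot exceed $O(d)$. Laws of robustness relate network size to the Lipschitz constant needed to fit noisy labels (Bubeck and Sellke, 2021; Shmalo, 2026). Williams (2018) proves superpolynomial width bounds for exact representation by sums of ReLUs, with no norm constraint, for functions in slightly superpolynomial nondeterministic time. Our target has a representation of linear width, so the obstruction is the combination of width and norm. We know of no earlier lower bound above order $d$ for parity interpolants of arbitrary polynomial width.

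**Proof techniques.** We use Lewis's (1978) position for subspaces of $\ell_q$ and the exponential shifts of Miller et al. (2015). Our covering lemma adapts matrix multiplicative weights (Tsuda et al., 2005), as applied to learning quantum states by Aaronson et al. (2018). Our use of truncated inclusion–exclusion is related to probabilistic polynomials for OR (Beigel et al., 1991) and to the short formulas of Goaoc et al. (2015). The upper bound uses small sample spaces with prescribed moments (Koller and Megiddo, 1994).

## 2 Preliminaries

### 2.1 Notation

Throughout, $d\ge8$. We write $|\cdot|$ for the Euclidean norm of a vector and for the total variation of a measure. For functions, $\|\cdot\|_\infty$ is the maximum modulus on $\{\pm1\}^d$. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences.

Let $\sigma(z)=\max\{z,0\}$ and $\Omega=\{x\in\mathbb R^d:|x|\le\sqrt d\}$. A *network of width $m$* is a function on $\Omega$ of the form

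$$
g(x)=\sum_{j=1}^m a_j\,\sigma(w_j\cdot x+b_j)+v_0\cdot x+b_0,\qquad |w_j|=1. \tag{1}
$$

The parameters are otherwise arbitrary real numbers. A *ridge function* depends on a single linear projection of $x$.

### 2.2 $\mathcal R$-norm of finite-width networks

The $\mathcal R$-norm $\|g\|_{\mathcal R}$ is the infimum of $|\mu|$ over signed measures $\mu$ on $\mathbb S^{d-1}\times[-\sqrt d,\sqrt d]$ for which $g(x)-\int\sigma(w\cdot x+b)\,d\mu(w,b)$ is affine on $\Omega$. The following standard lemma is proved in Appendix A.

**Lemma 1.** *A network (1) satisfies $\|g\|_{\mathcal R}\le\sum_j|a_j|$. It can be rewritten, using a subset of its neurons, so that equality holds.*

We use the lower bound of AHS to handle degenerate parameter ranges.

**Fact 1** (AHS, Section 3.3). *If $\|g-\chi\|_\infty\le1/2$, then $\|g\|_{\mathcal R}\ge d/16$.*

## 3 Polynomial savings over ridge functions require stretched-exponential width

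### 3.1 Every narrow parity interpolant has $\mathcal R$-norm at least $d^{3/2-o(1)}$

**Theorem 2.** *There is an absolute constant $C$ such that the following holds. For any $m\ge1$ and real $s\ge2$, set $\Gamma=(\ln(md))^{Cs}$. Then*

$$
R_d(m,e^{-\Gamma})\ \ge\ d^{3/2-1/s}/\Gamma .
$$

**Corollary 3.** *There are absolute constants $c,C>0$ such that, for all $m\ge1$:*

1. *$R_d(m,0)\ge d^{3/2}\exp\big(-C\sqrt{\ln d\cdot\ln\ln(md)}\big)$.*
2. *If $R_d(m,\epsilon)\le d^{3/2-\delta}$ for some $\delta\in(0,1/2]$ and $\epsilon\in[0,1)$, then*
$$
\ln(md)\ \ge\ \min\{d^{\delta/2},\ \ln(1/\epsilon)\}^{c\delta}.
$$

*Proof.* For the first claim, take $s=\sqrt{\ln d/\ln\ln(md)}$. If this is less than $2$, then $\sqrt{\ln d\cdot\ln\ln(md)}>\frac12\ln d$, and Fact 1 gives the claim instead. For the second, take $s=2/\delta$. Theorem 2 implies that either $\Gamma>\ln(1/\epsilon)$ or $\Gamma\ge d^{\delta/2}$. ∎

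### 3.2 Existence of an interpolant with $\mathcal R$-norm $O(d)$ and width $\exp(O(\sqrt d\log d))$

We modify the averaging construction of AHS by giving each ridge function a low-degree polynomial envelope. A small set of directions then reproduces the full average exactly.

**Theorem 4.** *For every integer $1\le D\le\sqrt d$, we have $R_d\big((d+1)^{2D},0\big)\le Cd^{3/2}/D$. The construction uses only weight vectors in $\{\pm1/\sqrt d\}^d$.*

*Proof.* Decreasing $D$ by one if necessary, assume that it is odd. Let $T_D$ be the Chebyshev polynomial of degree $D$, so that $|T_D(y)|=|\sin(D\arcsin y)|$ on $[-1,1]$. The polynomial

$$
Q(z)=\left(\frac{T_D(z/(2d))}{Dz/(2d)}\right)^2
$$

has degree $2D-2$. On $[-d,d]$ it satisfies $0\le Q(z)\le\min\{1,(2d/(Dz))^2\}$. It is at least $4/\pi^2$ when $|z|\le2\sqrt d$. For uniform $w\in\{\pm1\}^d$, the mean $\gamma=\mathbb E\,Q(w\cdot x)$ is the same for all $x\in\{\pm1\}^d$, and Chebyshev's inequality gives $\gamma\ge3/\pi^2$.

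By Carathéodory's theorem, some distribution $\nu$ on at most $(d+1)^{2D-2}$ sign vectors matches all moments of the uniform distribution up to degree $2D-2$. Hence $\mathbb E_{w\sim\nu}Q(w\cdot x)=\gamma$ on the cube.

Let $\phi$ interpolate linearly between the values $\phi(z)=(-1)^{(d-z)/2}Q(z)$ at $z=-d,-d+2,\dots,d$. Two sign vectors $w,x$ differ in $(d-w\cdot x)/2$ places, so $\chi(w)\phi(w\cdot x)=\chi(x)Q(w\cdot x)$. Therefore

$$
g(x)=\gamma^{-1}\,\mathbb E_{w\sim\nu}\big[\chi(w)\phi(w\cdot x)\big]
$$

interpolates parity, using $d-1$ neurons per direction. The absolute slope changes of $\phi$ sum to at most $2\sum_zQ(z)=O(d/D)$. Normalizing the weight vectors contributes a factor $\sqrt d$. ∎

The case $D=1$ is a ridge interpolant of width $d-1$. Together with Corollary 3, the theorem gives both informal theorems.

## 4 A dual certificate adapted to the network

We prove Theorem 2 by constructing a linear functional that is close to $1$ on parity and has size about $d^{-3/2}$ on each neuron of a given network. No functional does this for all neurons at once, since parity has an interpolant of $\mathcal R$-norm $O(d)$. Ours depends on the network and is built in frequency space.

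### 4.1 The relevant frequencies of a neuron lie near a low-dimensional subspace

For a unit vector $w$ and $t\in\mathbb R$, let $\theta_w(t)\in[-\pi/2,\pi/2)^d$ be congruent to $tw-\frac\pi2\mathbf 1$ modulo $\pi\mathbb Z^d$. On the cube, $x_i=\mathrm i\,e^{-\mathrm i\pi x_i/2}$, and so

$$
\chi(x)\,e^{\mathrm itw\cdot x}=\zeta\,e^{\mathrm i\theta_w(t)\cdot x}, \tag{2}
$$

where $|\zeta|=1$ and $\zeta$ does not depend on $x$. For real weights, the curve $\theta_w$ can return near the origin infinitely often. We will need to control the returns in the set

$$
\Theta_H(w)=\{\theta_w(t):\ |t|\le e^{H/10},\ \ |\theta_w(t)|^2\le H\}.
$$

**Lemma 5.** *For every unit vector $w$ and integer $H\ge10\ln d$, there is a subspace of dimension at most $H$ that is within $\ell_1$-distance $H^3$ of every point of $\Theta_H(w)$.*

*Proof.* Otherwise we can choose $\theta_w(t_1),\dots,\theta_w(t_H)\in\Theta_H(w)$, with $|t_i|\le e^{H/10}$, each at $\ell_1$-distance more than $H^3$ from the span of its predecessors.

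Consider the sums $\sum_{i\in I}t_i$ over the $2^{H-1}$ subsets $I\subseteq[H]$ of even size. Since $2^{H-1}>2He^{H/10}\sqrt d+1$, two of them differ by at most $1/\sqrt d$. This gives a nonzero $\alpha\in\{-1,0,1\}^H$ with even coordinate sum such that $t=\sum_i\alpha_it_i$ satisfies $|t|\le1/\sqrt d$. Consequently,

$$
v:=\sum_i\alpha_i\theta_w(t_i)=tw+\pi z\quad\text{for some }z\in\mathbb Z^d .
$$

We have $\pi|z|\le H^{3/2}+1$, and $\|z\|_1\le|z|^2$ because $z$ is integral. Thus $\|v\|_1\le1+(H^{3/2}+1)^2/\pi\le H^3$. This contradicts the choice of the last point with $\alpha_i\ne0$. ∎

### 4.2 A band-limited cutoff and its transfer to the cube

Fix $s\ge2$ and let $q=s/(s-1)$. Let $V_1,\dots,V_n\subseteq\mathbb R^d$ be subspaces of dimension at most $r$, where $r\ge1$. Put $V=\bigcup_jV_j$ and $\ell=\lceil\ln(nd)\rceil$. Call an integer $H$ *admissible* if

$$
H\ \ge\ \max\{r,\ C_0\,r^{1-2/s}\ell^7\}, \tag{3}
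$$

where $C_0$ is a sufficiently large absolute constant. Because the exponent $1-2/s$ is below one, we will be able to take $r=H$, as Lemma 5 requires.

**Lemma 6.** *If $H\le d$ is admissible, there is a complex measure $\kappa$ on $[-1/20,1/20]^d$ whose transform $K(\theta)=\int e^{\mathrm ip\cdot\theta}d\kappa(p)$ has the following properties.*

- *(K1) $|\kappa|\le e^{H^2}$, $\ \sup_{\mathbb R^d}|K|\le e^{H/20}$, and $|K(0)-1|\le e^{-H}$.*
- *(K2) $|K(\theta+v)|\le2$ whenever $\theta\in V$, $\|\theta\|_q\le d^2$, and $\|v\|_1\le H^4$.*
- *(K3) $|K(\theta+v)|\le e^{-H}$ if, in addition, $\|\theta\|_q\ge H^6$.*

We will read the variable $p$ as the mean of a product distribution on the cube. The next lemma compares the characteristic function of the resulting mixture with $K$.

**Lemma 7.** *Let $\kappa$ be a complex measure on $[-1/20,1/20]^d$ with transform $K$, and let*

$$
\Lambda_0(\theta)=\int\prod_{i=1}^d(\cos\theta_i+\mathrm ip_i\sin\theta_i)\,d\kappa(p).
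$$

*For all $\theta\in[-\pi/2,\pi/2]^d$ and integers $M\ge0$,*

$$
|\Lambda_0(\theta)|\le e^{-|\theta|^2/5}\sup|K|
\qquad\text{and}\qquad
|\Lambda_0(\theta)|\le\sup_{\|v\|_1\le10M}|K(\theta+v)|+2^{-M}|\kappa| .
$$

Both lemmas are proved in Appendix B.

### 4.3 Every neuron of the network is small under the certificate

**Proposition 8.** *In the setting of Section 4.2, let $H$ be admissible. Let $g$ be a network (1) such that every point of every $\Theta_H(w_j)$ is within $\ell_1$-distance $H^3$ of $V$. If $\|g-\chi\|_\infty\le e^{-2H^2}$, then*

$$
\sum_j|a_j|\ \ge\ c\,d^{3/2-1/s}/H^6 .
$$

*Proof.* Let $u=4H^6d^{-1/q}$. If $u>1$, then $d^{3/2-1/s}/H^6<4\sqrt d$, and Fact 1 suffices. So assume $u\le1$. In particular $4H^6\le d$, and Lemma 6 provides a measure $\kappa$.

**The functional.** Let $P_p$ be the product distribution on $\{\pm1\}^d$ with mean $(0,0,p_3,\dots,p_d)$, and define

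$$
\mathcal L(f)=\int\mathbb E_{x\sim P_p}[\chi(x)f(x)]\,d\kappa(p).
$$

The two unbiased coordinates make $\mathcal L$ vanish on affine functions. Also, $\mathcal L(\chi)=K(0)$ and $|\mathcal L(f)|\le e^{H^2}\|f\|_\infty$, so $|\mathcal L(g)|\ge1/2$. It remains to prove that each neuron $(w,b)$ of $g$ satisfies

$$
|\mathcal L(\sigma(w\cdot x+b))|\le CH^6d^{-3/2+1/s}. \tag{4}
$$

**Passing to frequencies.** Let $\Lambda(\theta)=\int\mathbb E_{P_p}e^{\mathrm i\theta\cdot x}\,d\kappa(p)$. The identity

$$
\sigma(z)=\frac z2+\frac1{2\pi}\int_{\mathbb R}\frac{1-\cos tz}{t^2}\,dt
$$

and (2) give

$$
|\mathcal L(\sigma(w\cdot x+b))|\le\frac1{2\pi}\int_{\mathbb R}\frac{|\Lambda(\theta_w(t))|}{t^2}\,dt. \tag{5}
$$

Here $\mathcal L$ commutes with the integral because it is a finite combination of point evaluations.

We have $\Lambda(\theta)=\cos\theta_1\cos\theta_2\,\Lambda_0(0,0,\theta_3,\dots,\theta_d)$. Lemma 7 with $M=2H^2$, together with (K1), shows that on $[-\pi/2,\pi/2]^d$,

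$$
|\Lambda(\theta)|\le|\cos\theta_1\cos\theta_2|\;e^{1+H/20-|\theta|^2/5}, \tag{6}
$$

$$
|\Lambda(\theta)|\le\sup_{\|v\|_1\le20H^2+4}|K(\theta+v)|+e^{-H}. \tag{7}
$$

**Negligible frequencies.** Write $\theta=\theta_w(t)$. By (6), each of the following ranges contributes $O(e^{-H/20})$ to (5):

- the range $|t|\le1$, where $|\cos\theta_1\cos\theta_2|\le t^2$ and $|\theta|^2\ge d/4\ge H$;
- the range $|t|>e^{H/10}$, where $|\Lambda|\le e^{1+H/20}$;
- the range $|t|>1$ with $|\theta|^2>H$.

For every remaining $t$, we have $|t|>1$ and $\theta\in\Theta_H(w)$. Choose $\tilde\theta\in V$ with $\|\theta-\tilde\theta\|_1\le H^3$. Then $\|\tilde\theta\|_q\le\pi d/2+H^3\le d^2$. Since $H^3+20H^2+4\le H^4$, (7) and (K2) give $|\Lambda(\theta)|\le3$. If $\|\theta\|_q>2H^6$, then (K3) improves this to $2e^{-H}$. Hence the integral in (5) is at most

$$
O(e^{-H/20})+3\int_{\mathbb R}\mathbb 1\{\|\theta_w(t)\|_q\le2H^6\}\,\frac{dt}{t^2}. \tag{8}
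$$

**The main term.** If $\|\theta\|_q\le2H^6$, then at least $d/2$ coordinates satisfy $|\theta_i|\le u$. For each $i$, a change of variables gives

$$
\int_{\mathbb R}\mathbb 1\{|\theta_w(t)_i|\le u\}\frac{dt}{t^2}
=|w_i|\int_{-u}^u\sum_{k\in\mathbb Z}\frac{dy}{(y+\pi/2+\pi k)^2}
=2|w_i|\tan u\le4u|w_i| .
$$

Both sides vanish if $w_i=0$. So the integral in (8) is at most

$$
\frac2d\cdot4u\|w\|_1\le\frac{8u}{\sqrt d}=32H^6d^{-3/2+1/s}.
$$

Admissibility gives $e^{-H/20}\le d^{-2}$, and (4) follows. ∎

*Proof of Theorem 2.* By Lemma 1, we may write a width-$m$ network so that $\|g\|_{\mathcal R}=\sum_j|a_j|$. Let $\ell=\lceil\ln(md)\rceil$ and $H=\lceil(C_0\ell^7)^{s/2}\rceil$. Lemma 5 supplies one subspace per neuron, so we take $n=m$ and $r=H$. Condition (3) holds because $H^{2/s}\ge C_0\ell^7$. Since $\ln(md)>2$, both $2H^2$ and $H^6/c$ are at most $(\ln(md))^{Cs}$ for a suitable $C$. Proposition 8 completes the proof. ∎

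## 5 Generality of the lower bound

For weights of bounded precision, the loss relative to ridge functions is only polylogarithmic. The biases and outer weights may still be arbitrary.

**Theorem 9.** *Let $g$ be a width-$m$ network in which each $w_j$ is proportional to an integer vector with entries in $[-W,W]$. If $\|g-\chi\|_\infty\le\exp(-C\ln^{14}(mdW))$, then*

$$
\|g\|_{\mathcal R}\ \ge\ c\,d^{3/2}/\ln^{42}(mdW).
$$

*Proof.* Rewrite $g$ as in Lemma 1. If $w=y/|y|$ for such an integer vector $y$, then $\theta_w$ has period $\pi|y|$. Moreover,

$$
\theta_w(t)=tw-\tfrac\pi2\mathbf 1-\pi z(t),\qquad z_i(t)=\lfloor tw_i/\pi\rfloor .
$$

Each $z_i$ is monotone, so $z(t)$ takes at most $\|y\|_1+1\le dW+1$ values in one period. The whole curve therefore lies in $dW+1$ subspaces of dimension at most two. Apply Proposition 8 with $n=m(dW+1)$, $r=2$, $s=\ln d$, and $H=\lceil2C_0\ell^7\rceil$. ∎

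AHS (Section 5) also consider the targets $f_h(x)=\cos\big(\frac{\pi}{2h}\sum_ix_i\big)$ for integers $1\le h\le\sqrt d/4$. At constant error, ridge functions cost $\Theta(d^{3/2}/h^2)$, while averaging achieves $\tilde O(d/h)$. Narrow exact interpolants again pay nearly the ridge cost.

**Theorem 10.** *Suppose that $d/h$ is an even integer, at least $8$. Every width-$m$ network $g$ that equals $f_h$ on $\{\pm1\}^d$ satisfies*

$$
\|g\|_{\mathcal R}\ \ge\ \frac{d^{3/2}}{h^2}\exp\big(-C\sqrt{\ln d\cdot\ln\ln(md)}\big).
$$

*Proof.* Rewrite $g$ as in Lemma 1. For $z\in\{\pm1\}^{d/h}$, let $x(z)$ repeat each coordinate $h$ times. Then $f_h(x(z))=(-1)^{d/(2h)}\prod_iz_i$. The network $z\mapsto g(x(z))$ has weight vectors of length at most $\sqrt h$. Thus $R_{d/h}(m,0)\le\sqrt h\,\|g\|_{\mathcal R}$, and Corollary 3 applies. ∎

## 6 Conclusion and future work

For parity, the minimum $\mathcal R$-norm underestimates the cost of exact interpolation at polynomial width by a factor $d^{1/2-o(1)}$. Our bounds are asymptotic, and they do not determine the exponent in the required width. For fixed $\delta\in(0,1/2)$, the least width that achieves $\mathcal R$-norm $d^{3/2-\delta}$ lies between $\exp(d^{c\delta^2})$ and $\exp(O(d^\delta\log d))$ for large $d$. For weights with polylogarithmically many bits, Theorem 9 raises the lower bound to $\exp(d^{c\delta})$. It remains open whether Theorem 4 is optimal up to logarithmic factors, and whether comparable gaps occur in deeper networks.

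## A Proofs for Section 2

*Proof of Lemma 1.* Absorb the neurons with $|b_j|\ge\sqrt d$ into the affine part. The inequality then follows from the definition. Next, use $\sigma(-z)=\sigma(z)-z$ to merge neurons with the same hyperplane. The remaining hyperplanes $F_j=\{x:w_j\cdot x+b_j=0\}$ are distinct and meet the interior of $\Omega$.

Let $\mu$ be any finite measure representing $g$, and fix $j$. Every other hyperplane meets $F_j$ in a null subset of $F_j$. By Fubini's theorem, there is a point $x\in F_j$, interior to $\Omega$ and on no other $F_l$, such that the set $\{(w,b)\ne\pm(w_j,b_j):w\cdot x+b=0\}$ is $\mu$-null. As $h\downarrow0$, the quotient

$$
\frac{g(x+hw_j)-2g(x)+g(x-hw_j)}{h}
$$

tends to $a_j$. By dominated convergence, it also tends to $\mu(\{\pm(w_j,b_j)\})$. Summing over $j$ gives $\sum_j|a_j|\le|\mu|$. ∎

## B Proofs for Section 4

We keep the notation of Section 4.2 and set $\Delta=r^{1/2-1/s}=r^{1/q-1/2}$. To prove Lemma 6, we first construct seminorms that detect the size of every point of $V$, with only a few near their maximum at any one point. A low-degree polynomial can then test whether any of them is large.

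### B.1 Seminorms with few near-maximizers

**Lemma 11.** *For each $j$ there is a linear map $A_j:\mathbb R^d\to\mathbb R^r$ with $|A_j\theta|\le\|\theta\|_q$ on $\mathbb R^d$ and $\|\theta\|_q\le\Delta|A_j\theta|$ on $V_j$.*

*Proof.* Assume $V_j\ne\{0\}$. By Lewis's theorem (1978), there is a matrix $U$, whose columns form a basis of $V_j$, such that its nonzero rows $U_i$ satisfy $\sum_i|U_i|^{q-2}U_iU_i^{\mathsf T}=I$. Taking traces gives $\sum_i|U_i|^q\le r$.

Define $A_j\theta=\sum_i|U_i|^{q-2}\theta_iU_i$, so that $A_jUy=y$. Since $(q-1)s=q$,

$$
\|A_j^{\mathsf T}y\|_s^s=\sum_i|U_i|^{(q-2)s}|U_i\cdot y|^s\le|y|^{s-2}\sum_i|U_i|^{q-2}(U_i\cdot y)^2=|y|^s .
$$

The first claim follows by duality. The second follows from Hölder's inequality:

$$
\|Uy\|_q^q\le\Big(\sum_i|U_i|^q\Big)^{1-q/2}\Big(\sum_i|U_i|^{q-2}(U_i\cdot y)^2\Big)^{q/2}\le\Delta^q|y|^q .
$$

If $\dim V_j<r$, pad $A_j$ with zero rows. ∎

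**Lemma 12.** *Let $B_1,\dots,B_n$ be symmetric $r'\times r'$ matrices with $0\preceq B_j\preceq\beta I$, and let $\eta\in(0,1)$. There is a set of at most $(2n+1)^{2\beta\eta^{-2}\ln r'}$ vectors $\tau\in[0,\infty)^n$ such that, for every unit vector $y$, one of them satisfies*

$$
|y^{\mathsf T}B_jy-\tau_j|\le\eta(1+\tau_j)\quad\text{for all }j .
$$

*Proof.* Fix $y$. For a symmetric matrix $Y$, put $\tau_j=\operatorname{tr}(B_je^Y)/\operatorname{tr}e^Y$. Start from $Y=0$. While some $j$ violates the desired inequality, add $\varsigma\gamma B_j$ to $Y$, where $\gamma=\eta/(2\beta)$ and $\varsigma$ is the sign of $y^{\mathsf T}B_jy-\tau_j$.

The potential $\ln\operatorname{tr}e^Y-y^{\mathsf T}Yy$ is nonnegative and starts at $\ln r'$. We use the Golden–Thompson inequality $\operatorname{tr}e^{Y+B}\le\operatorname{tr}(e^Ye^B)$ and the bound $e^{\varsigma\gamma B_j}\preceq I+\varsigma\gamma B_j+\gamma^2\beta B_j$. They show that an update changes the potential by at most

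$$
\varsigma\gamma(\tau_j-y^{\mathsf T}B_jy)+\gamma^2\beta\tau_j
\le-\gamma\eta(1+\tau_j)+\frac{\gamma\eta\tau_j}{2}
\le-\frac{\eta^2}{2\beta}.
$$

So there are at most $2\beta\eta^{-2}\ln r'$ updates. The final $\tau$ is determined by the sequence of pairs $(j,\varsigma)$. ∎

**Lemma 13.** *There are linear maps $G_1,\dots,G_n:\mathbb R^d\to\mathbb R^r$ and a positive integer $k\le C\Delta^2\ell^4$ such that:*

- *(G1) $|G_j\theta|\le\|\theta\|_q\le\|\theta\|_1$ for all $\theta\in\mathbb R^d$;*
- *(G2) $|G_j\theta|\ge\|\theta\|_q/(e\Delta)$ for all $\theta\in V_j$;*
- *(G3) for every nonzero $\theta\in V$, at most $k$ indices $j$ satisfy $|G_j\theta|\ge e^{-3/\ell}\max_l|G_l\theta|$.*

*Proof.* Give each nonzero $V_l$ the Euclidean norm $|A_l\theta|$. By Lemma 11, the quadratic forms $|A_j\theta|^2$ on $V_l$ have operator norm at most $\Delta^2$. Apply Lemma 12 to them with $\eta=10^{-4}/\ell$. Over all $l$, this produces a set $\mathcal T$ of at most $\exp(C\Delta^2\ell^4)$ vectors.

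Let $E_1,\dots,E_n$ be independent exponential variables with mean one. Fix a nonzero $\tau\in\mathcal T$ and consider the scores $S_j=\frac\ell2\ln\tau_j+E_j$, with $\ln0=-\infty$. We claim that

$$
\Pr[\text{more than }k\text{ scores are within }5\text{ of the maximum}]\le(1-e^{-5})^k .
$$

This is trivial if at most $k$ scores are finite. Otherwise, condition on the $(k+1)$-st largest score and on the set of $k$ indices above it. By memorylessness, the $k$ excesses over that score are independent, and each stochastically dominates an exponential variable with mean one. The event requires all of them to be at most $5$, which proves the claim.

Also, $\Pr[\max_jE_j>\ell]\le ne^{-\ell}\le1/8$. For a suitable $k\le C\Delta^2\ell^4$, a union bound therefore gives values $E_j\in[0,\ell]$ such that every nonzero $\tau\in\mathcal T$ has at most $k$ scores within $5$ of its maximum. Set $G_j=e^{E_j/\ell-1}A_j$. Properties (G1) and (G2) follow from Lemma 11.

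For (G3), take $\theta\in V_l$ with $|A_l\theta|=1$. Put $y_j=|A_j\theta|^2$, and let $\tau\in\mathcal T$ approximate these values as in Lemma 12. Define $S_j^*=\frac\ell2\ln y_j+E_j$. The choice of $\eta$ ensures that

$$
|S_j-S_j^*|\le1\quad\text{whenever }\max\{y_j,\tau_j\}\ge e^{-8}. \tag{9}
$$

Since $y_l=1$, we have $S_l^*\ge0$ and $S_l\ge-1$. An index maximizing $S_j$ thus has $\tau_j\ge e^{-4}$, and (9) gives $\max S\le\max S^*+1$.

An index $j$ counted in (G3) has $S_j^*\ge\max S^*-3\ge-3$, so $y_j\ge e^{-8}$. By (9), $S_j\ge\max S-5$. There are at most $k$ such indices. ∎

### B.2 Proof of Lemma 6

Take $G_j$ and $k$ from Lemma 13. Let $J=3\ell^2$ and $D=k(J+1)$. For large enough $C_0$, admissibility gives

$$
\ell D\le H/20 . \tag{10}
$$

**A polynomial test.** In variables $z_{j,h}$, for $j\in[n]$ and $0\le h\le J$, define

$$
\Phi(z)=\prod_{h=0}^J\ \sum_{I\subseteq[n],\,|I|\le k}(-1)^{|I|}\prod_{j\in I}z_{j,h}.
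$$

This polynomial is multilinear and has degree at most $D$. Its coefficients have absolute sum at most $(n+1)^D\le e^{\ell D}\le e^{H/20}$. We have $\Phi(0)=1$. On a Boolean input, $\Phi$ vanishes if some level $h$ contains between $1$ and $k$ ones.

**Smoothing.** Let $\xi\in\mathbb R^r$ have independent coordinates with density proportional to $\operatorname{sinc}^{2H}(y/(2H^{5/2}))$, where $\operatorname{sinc}y=(\sin y)/y$. The characteristic function of $\xi$ is supported in $[-H^{-3/2},H^{-3/2}]^r$. Using $|\operatorname{sinc}y|\le1/|y|$, and $\operatorname{sinc}y\ge\sin1$ on $[-1,1]$, we get

$$
\Pr[|\xi_1|>8H^{5/2}]\le\frac{4}{2H-1}(4\sin1)^{-2H}\le e^{-2H}. \tag{11}
$$

For integers $h$, let $t_h=H^5e^{h/\ell}$. With independent copies $\xi_{j,h}$ of $\xi$, define

$$
Z_{j,h}(\theta)=\mathbb 1\{|G_j\theta+\xi_{j,h}|>t_h\},\qquad
K(\theta)=\mathbb E\,\Phi(Z(\theta))=\Phi(\mathbb EZ(\theta)).
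$$

The last equality uses multilinearity and independence. The coefficient bound gives $\sup|K|\le e^{H/20}$.

**The measure $\kappa$.** The function $y\mapsto\Pr[|y+\xi|\le t_h]$ is the convolution of the indicator of a ball with the density of $\xi$. Its Fourier transform is supported in $[-H^{-3/2},H^{-3/2}]^r$ and is bounded by $(2t_h)^r$. By Fourier inversion, it is the transform of a measure of total variation at most $t_h^r$, supported on frequencies $|\omega|\le\sqrt r\,H^{-3/2}\le1/H$.

Property (G1) implies that every coordinate of $G_j^{\mathsf T}\omega$ has modulus at most $|\omega|$. So $\mathbb EZ_{j,h}$ is the transform of a measure on $[-1/H,1/H]^d$. Its total variation is at most $1+t_J^r\le e^{9\ell r}$, where we used $H\le d$.

Products of transforms correspond to convolutions of measures. By (10), $K$ is therefore the transform of a measure $\kappa$ supported in $[-D/H,D/H]^d\subseteq[-1/20,1/20]^d$, with

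$$
|\kappa|\le e^{\ell D+9\ell rD}\le e^{H^2}.
$$

**Values near $V$.** Let $\mathcal G$ be the event that $|\xi_{j,h}|\le H^4$ for all $j$ and $h$. By (11), its complement has probability at most $n(J+1)r\,e^{-2H}\le e^{-3H/2}$.

Fix $\theta\in V$ with $\|\theta\|_q\le d^2$ and $v$ with $\|v\|_1\le H^4$, and write $Z=Z(\theta+v)$. On $\mathcal G$, the quantity $|G_j(\theta+v)+\xi_{j,h}|$ differs from $|G_j\theta|$ by at most $2H^4$. Consecutive thresholds $t_{-1},t_0,t_1,\dots$ are further apart than this. Hence, on $\mathcal G$,

$$
|G_j\theta|\le t_{h-1}\ \Rightarrow\ Z_{j,h}=0,
\qquad
|G_j\theta|\ge t_{h+1}\ \Rightarrow\ Z_{j,h}=1. \tag{12}
$$

We claim that $\Phi(Z)=\mathbb 1\{Z=0\}$ on $\mathcal G$. Suppose $Z\ne0$, and let $h$ be the highest level containing a one. Since $|G_j\theta|\le d^2\le t_{J-1}$ for all $j$, we have $h<J$. Level $h+1$ contains no ones, so (12) gives $\max_l|G_l\theta|<t_{h+2}$. Every $j$ with $Z_{j,h}=1$ therefore satisfies

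$$
|G_j\theta|>t_{h-1}>e^{-3/\ell}\max_l|G_l\theta| .
$$

In particular $\theta\neq0$. By (G3), level $h$ contains at most $k$ ones, and so $\Phi(Z)=0$.

The claim and the estimate $(1+e^{H/20})e^{-3H/2}\le e^{-H}$ give (K2). If $\theta=v=0$, then $Z=0$ on $\mathcal G$, so $|K(0)-1|\le e^{-H}$. This completes (K1). Finally, suppose $\theta\in V_j$ and $\|\theta\|_q\ge H^6$. Then (G2) and $\Delta\le\sqrt H$ give $|G_j\theta|\ge t_1$. So $Z\ne0$ on $\mathcal G$, which proves (K3). ∎

### B.3 Proof of Lemma 7

For a scalar $\vartheta\in[-\pi/2,\pi/2]$, expand

$$
e^{-\mathrm ip\vartheta}(\cos\vartheta+\mathrm ip\sin\vartheta)=\sum_{k\ge0}\rho_kp^k .
$$

Here $\rho_0=\cos\vartheta\le1-4\vartheta^2/\pi^2$, and for $k\ge1$,

$$
\rho_k=\frac{(-\mathrm i\vartheta)^k}{(k-1)!}\Big(\frac{\cos\vartheta}{k}-\operatorname{sinc}\vartheta\Big).
$$

Since $0\le\cos\vartheta\le\operatorname{sinc}\vartheta\le1$, we have $|\rho_1|\le|\vartheta|^3/2\le\vartheta^2$, and $|\rho_k|\le|\vartheta|^k/(k-1)!\le\vartheta^2$ for $k\ge2$. It follows that

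$$
\sum_k|\rho_k|\Big(\frac\pi{20}\Big)^k\le1-\Big(\frac4{\pi^2}-\frac{\pi}{20-\pi}\Big)\vartheta^2\le e^{-\vartheta^2/5}.
$$

For $|p|\le1/20$, substitute $p=\frac1{10}\arcsin(\sin10p)$. The Taylor coefficients of $\frac1{10}\arcsin$ are nonnegative and sum to $\pi/20$. We obtain a power series in $\sin10p$ whose coefficients have absolute sum at most $e^{-\vartheta^2/5}$. Multiplying over the coordinates gives

$$
\Lambda_0(\theta)=\sum_{\alpha\in\mathbb Z_{\ge0}^d}c_\alpha(\theta)\int e^{\mathrm ip\cdot\theta}\prod_i\sin^{\alpha_i}(10p_i)\,d\kappa(p),
\qquad
\sum_\alpha|c_\alpha(\theta)|\le e^{-|\theta|^2/5}.
$$

Write each sine as a combination of two exponentials. The integral indexed by $\alpha$ becomes a combination of values $K(\theta+v)$ with $\|v\|_1\le10\|\alpha\|_1$, whose coefficients have absolute sum at most one. This proves the first bound.

The same integral has modulus at most $2^{-\|\alpha\|_1}|\kappa|$, because $|\sin10p_i|\le1/2$. Using this estimate when $\|\alpha\|_1>M$, and the preceding description otherwise, proves the second bound. ∎
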